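\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nb}{\bar{N}}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\KL}{KL}
\allowdisplaybreaks

\begin{document}

\title{An Ordinal Hierarchy of Optimal Regret Rates for Parameterized Markov Decision Processes with Uninformative Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
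We consider communicating parameterized MDPs (PMDPs) with finitely many states, actions and parameters, in which actions can be uninformative and rewards can be censored. Under a finiteness condition that is automatic for finite observation sets, we determine the order of the optimal Bayesian and minimax regret of every such model. The regret is either bounded or grows like the inverse of a finite composition of Ackermann functions, such as $\log T$, $\log\log^* T$ or $\log^{**}T$. These rates are indexed by the ordinals below $\omega^\omega$, and every one of them occurs. The index is computable, one policy attains the rate without knowing the horizon, and at successor indices we find the exact leading constant for identifiable models.
\end{abstract}

\section{Introduction}

In a parameterized MDP (PMDP), the rewards and transitions depend on a parameter that must be learned while the system is being controlled. Queueing, inventory and maintenance models often contain \emph{uninformative} actions, whose outcomes fail to separate some parameter values. The same models often censor the reward: a firm that is out of stock sees neither the demand nor the goodwill that it loses. The Bayes-optimal policy solves a dynamic program over posterior distributions that is rarely tractable. Simpler policies are therefore judged by how their regret grows with the horizon $T$.

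For a finite parameter set, Kim \cite{kim} showed that Thompson sampling has bounded regret, that is, average regret $O(T^{-1})$, when every action is informative. Gimelfarb and Kim \cite{gk} extended this guarantee to models with uninformative actions, provided that all the optimal policies keep returning to one state and act informatively there. They note that their conditions are not necessary. This leaves open what uninformative actions cost in general: given a finite PMDP, how fast must the regret of the \emph{best} policy grow?

The closest work descends from Lai and Robbins \cite{lr}. Agrawal, Teneketzis and Anantharam \cite{ata} and Graves and Lai \cite{gl} found the optimal coefficient of $\log T$ for controlled Markov chains, and Komiyama et al.\ \cite{khn} treated unobserved rewards without states. Boone and Maillard \cite{bm} and Boone \cite{boone} obtained the coefficient for communicating MDPs, and showed that a learner may have to keep visiting several optimal regions. When the coefficient vanishes, these asymptotics give only $o(\log T)$. Conditions for bounded regret in structured bandits appear in \cite{lm,jz}, and \cite{jz} also exhibits a second-order $\log\log T$ term. Classifications of rates exist for adversarial partial monitoring \cite{bartok} and for LQG control \cite{liu}, but neither contains a rate between bounded and logarithmic.

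We give the complete answer for communicating PMDPs, and it contains infinitely many scales of this kind. The mechanism is as follows. After $n$ observations that speak against a parameter, one can afford about $2^n$ plays of actions that would be wrong under it. If two regions of the state space supply such evidence for each other, every trip between them exponentiates the affordable time, so $n$ trips buy a tower of height $n$. If those trips are themselves justified by evidence from a third region, every visit to the third region buys a whole tower, and so on. We prove that nesting and composing these effects produces \emph{all} optimal regret rates. Our tools include the change of measure of \cite{lr}, end components \cite{dealfaro} and fast-growing functions \cite{lw}. Related growth arises from nested loops in vector addition systems \cite{klv}, and $\log^*$ is known to govern the rounds of adaptivity in best-arm identification \cite{aaak}.

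Section \ref{sec:prelim} sets up the model and the scale of rates. Section \ref{sec:main} attaches an ordinal to each parameter and states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:examples} works out three small instances.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Parameterized Markov Decision Process}

A PMDP has a finite state set $\cS$, a finite set $\cZ$ of feasible state-action pairs, and a set $\cP$ of $K<\infty$ parameters. When $z=(s,a)$ is played under $\theta\in\cP$, the decision maker earns a reward with mean $r_\theta(z)$ and observes an \emph{outcome} drawn from $\nu_\theta(z)$. The outcome consists of the next state, with law $q_\theta(\cdot\,|\,z)$, and a signal. If the signal is the reward, we recover the model of \cite{gk}. In general the reward need not be observed. A policy $\mu$ maps observed histories to distributions over feasible actions. The initial state is fixed, and $z_t=(s_t,a_t)$ is the pair played at time $t\ge0$.

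\begin{assumption}
\label{a1}
Under every $\theta$, each state can be reached from each other state by some policy.
\end{assumption}

\begin{assumption}
\label{a2}
If $\nu_\theta(z)\ll\nu_\gamma(z)$, then the divergence $\KL_z(\theta,\gamma)=\KL(\nu_\theta(z)\,\|\,\nu_\gamma(z))$ is finite.
\end{assumption}

\noindent Both assumptions are in force throughout. The second always holds when there are finitely many signals. We write $\cL_t(\theta)$ for the likelihood of the first $t$ outcomes, giving equal laws the same density.

\subsection{Regret}

Let $J_\theta$ be the optimal long-run average reward. By the optimality equation for communicating MDPs \cite{puterman}, there is a function $v_\theta$ on $\cS$ for which the \emph{gaps}
\begin{equation*}
\Delta_\theta(z)=J_\theta+v_\theta(s)-r_\theta(z)-\sum_{s'}q_\theta(s'|z)v_\theta(s')
\end{equation*}
are all nonnegative. Fix any such function and define
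\begin{equation*}
R_\theta^\mu(T)=\E_\theta\sum_{t<T}\Delta_\theta(z_t).
\end{equation*}
By telescoping, this differs from $TJ_\theta-\E_\theta\sum_{t<T}r_\theta(z_t)$ by at most $\max v_\theta-\min v_\theta$. For a prior $\pi_0$ with full support, the \emph{optimal regret} is
\begin{equation*}
R^*(T)=\inf_\mu\sum_{\theta\in\cP}\pi_0(\theta)R_\theta^\mu(T),
\end{equation*}
where $\mu$ may depend on $T$. Since $\cP$ is finite, the minimax regret has the same order.

\subsection{A Scale of Growth Rates}

Writing $F^{(k)}$ for the $k$-th iterate of $F$, set
\begin{equation*}
F_0(n)=2^n,\qquad F_{d+1}(n)=F_d^{(n)}(1).
\end{equation*}
Induction gives $F_d(n+1)\ge2F_d(n)$ and $2^n\le F_d(n)\le F_{d+1}(n)$. Consequently, for positive integers $k$ and $n$,
\begin{equation}
\label{eq:F}
\begin{gathered}
kF_d(n)\le F_d(kn)\le F_d^{(k+1)}(n),\\
F_d^{(k)}(n)\le F_{d+1}(n+k).
\end{gathered}
\end{equation}

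An ordinal $\alpha<\omega^\omega$ has a unique expression
\begin{equation}
\label{eq:cnf}
\alpha=\omega^{d_1}+\dots+\omega^{d_m},\qquad d_1\ge\dots\ge d_m\ge0.
\end{equation}
It may simply be read as the list $(d_1,\dots,d_m)$, with lists ordered lexicographically. The empty list is $0$, and the \emph{successor} $\alpha+1$ appends a zero. Define
\begin{gather*}
H_\alpha=F_{d_1}\circ\dots\circ F_{d_m},\\
L_\alpha(T)=\min\{n\ge1:H_\alpha(n)\ge T\},
\end{gather*}
with $H_0(n)=n$, and put $L_\infty(T)=1$. Some values are
\begin{center}
\begin{tabular}{c|c||c|c}
$\alpha$ & order of $L_\alpha(T)$ & $\alpha$ & order of $L_\alpha(T)$\\ \hline
$0$ & $T$ & $\omega+1$ & $\log\log^*T$\\
$1$ & $\log T$ & $\omega+\omega$ & $\log^*\log^*T$\\
$2$ & $\log\log T$ & $\omega^2$ & $\log^{**}T$\\
$\omega$ & $\log^*T$ & $\omega^2+\omega$ & $\log^*\log^{**}T$
\end{tabular}
\end{center}
Here $f^*(T)$ counts the applications of $f$ needed to bring $T$ below a fixed constant.

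These rates are strictly ordered: $L_\beta=o(L_\alpha)$ if $\alpha<\beta$. To see this, cancel the common initial terms, leaving $\alpha'$ and $\beta'$. The leading exponent $e$ of $\beta'$ exceeds every exponent of $\alpha'$. If $\alpha'$ has $j\ge1$ terms, then for any $k$ and all large $n$,
\begin{equation*}
H_{\alpha'}(kn)\le F_{e-1}^{(j)}(F_e(n-j))=F_e(n)\le H_{\beta'}(n).
\end{equation*}
The inequality $H_{\alpha'}(kn)\le H_{\beta'}(n)$ also holds eventually if $j=0$. Hence $H_\alpha(kn)\le H_\beta(n)$ for large $n$, which proves the claim.

\section{Optimal Regret for PMDPs with Uninformative Actions}
\label{sec:main}

\subsection{Uninformative Actions}

Fix $\theta\in\cP$. The objects below depend on $\theta$, which we suppress. A parameter $\gamma$ is a \emph{rival} if $\nu_\theta(z)\ll\nu_\gamma(z)$ for all $z$. In particular, $\theta$ is its own rival. When $\theta$ is true, a non-rival can be refuted by a single suitable outcome. For a rival $\gamma$, let
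\begin{equation*}
I_\gamma=\{z:\nu_\gamma(z)\ne\nu_\theta(z)\},\quad B_\gamma=\{z:\Delta_\gamma(z)>0\}.
\end{equation*}
A set $X\subseteq\cZ$ \emph{detects} $\gamma$ if it meets $I_\gamma$. It is \emph{good} for $\gamma$ if it avoids $B_\gamma$.

An \emph{end component} is a nonempty set $C\subseteq\cZ$ whose pairs, under $q_\theta$, lead only to states of $C$ and make these states strongly connected. Let $\Rec X$ be the union of the end components inside $X$, and call $X$ \emph{recurrent} if $X=\Rec X$. The maximal end components inside $X$ have disjoint state sets and are called its \emph{components}. By Assumption \ref{a1}, $\cZ$ is an end component. Now define
\begin{equation*}
\Phi_0(X)=\Rec\Big(X\setminus\bigcup_{\text{rivals $\gamma$ not detected by $X$}}B_\gamma\Big),
\end{equation*}
and call $X$ \emph{stable} if $\Phi_0(X)=X$. Thus a stable set is recurrent and detects every rival for which it is not good.

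An end component that does not detect $\gamma$ is good for $\gamma$ exactly when uniformly random play in it earns $J_\gamma$ per period under $\gamma$. Hence $\Phi_0$ does not depend on the choice of the functions $v_\gamma$.

A stable set can have several components, and moving between them can be costly. The following operators account for this.

\begin{definition}
\label{def:phi}
Let $X$ be recurrent. Given $\Phi_d$, let $\Phi_d^\infty(X)$ be the limit of $X\supseteq\Phi_d(X)\supseteq\Phi_d(\Phi_d(X))\supseteq\cdots$. To obtain $\Phi_{d+1}(X)$, start from $Y=\emptyset$ and perform the update
\begin{equation}
\label{eq:update}
Y\gets\Phi_d^\infty(C\cup Y),\qquad C\text{ a component of }X,
\end{equation}
until no choice of $C$ changes $Y$. For $\alpha$ as in (\ref{eq:cnf}), put
\begin{equation*}
\Psi_\alpha=\Phi_{d_1}\circ\dots\circ\Phi_{d_m},\qquad\cZ_\alpha=\Psi_\alpha(\cZ).
\end{equation*}
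\end{definition}

\noindent Lemma \ref{lem:ops} shows that this is well defined. Informally, a budget of $n$ moves in $X$ can be converted into $F_d(n)$ plays of precisely the pairs in $\Phi_d(X)$. Note that $\cZ_1=\Phi_0(\cZ)$ and $\cZ_{\alpha+1}=\Psi_\alpha(\cZ_1)$.

\begin{proposition}
\label{prop:index}
The sets $\cZ_\alpha$ decrease with $\alpha$. If there is a stable end component, they are all nonempty. Otherwise there is a unique $\alpha$ with $\cZ_\alpha\ne\emptyset=\cZ_{\alpha+1}$, and $\alpha<\omega^{|\cS|}$. Which case holds can be decided in polynomial time from the transition graph and the sets $I_\gamma,B_\gamma$.
\end{proposition}

We define the \emph{index} $\alpha(\theta)$ to be $\infty$ in the first case and this unique ordinal in the second, where it can be found by enumerating lists. The index of the PMDP is $\alpha^*=\min_\theta\alpha(\theta)$.

\begin{example}[Informative Optimal Actions]
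Under the assumptions of \cite{gk}, the optimal policy for $\theta$ returns infinitely often to a state where its action detects every other parameter. Its recurrent class is then a stable end component, so $\alpha^*=\infty$.
\end{example}

\begin{example}[Inspection Networks]
\label{ex:network}
A crew moves along the edges of a strongly connected directed graph, with loops and parallel edges allowed. Some edges are \emph{tolls} and cost $1$. The parameter is either $\theta_0$ (no fault) or one of finitely many \emph{faults}. A fault \emph{harms} certain other edges, which then also cost $1$. The remaining edges are free, and costs are not observed. Each fault is \emph{revealed} by a nonempty set of edges, on which it raises the probability of an alarm from $1/3$ to $2/3$. Finally, we attach for each fault a repair loop that reveals only that fault, is free under it, and costs $1$ under all other parameters.

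If the original graph has a toll-free cycle, then $J_\gamma=0$ for all $\gamma$, and we may take the gaps to be the costs. When a fault $\gamma$ is the true parameter, its repair loop is stable, so $\alpha^*=\alpha(\theta_0)$. For $\theta_0$, the set $\cZ_1$ is the union of the toll-free cycles of the original graph. Since $\alpha(\theta_0)$ is the least $\alpha$ with $\Psi_\alpha(\cZ_1)=\emptyset$, the repair loops can be ignored in computing it.
\end{example}

\subsection{Optimal Regret Rates}

Our main result is that the index determines the optimal regret.

\begin{theorem}
\label{thm:main}
Under Assumptions \ref{a1} and \ref{a2},
\begin{equation*}
1+R^*(T)\asymp L_{\alpha^*}(T).
\end{equation*}
More precisely, there is a constant $c$ such that for all $T\ge1$ and all $\theta\in\cP$:
\begin{enumerate}
\item[(a)] every policy has $1+\max_\gamma R^\mu_\gamma(T)\ge L_{\alpha(\theta)}(T)/c$;
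\item[(b)] Algorithm \ref{alg:main}, which does not use $T$, has $R_\theta(T)\le cL_{\alpha(\theta)}(T)$.
\end{enumerate}
\end{theorem}

In particular, average regret $O(T^{-1})$ is attainable if and only if every parameter has a stable end component. The list of rates cannot be shortened.

\begin{theorem}
\label{thm:all}
For every $\alpha<\omega^\omega$ there is a PMDP with known deterministic transitions and binary signals for which $\alpha^*=\alpha$. Hence the unbounded optimal regret rates, listed from fastest to slowest growth, form a well-ordered set of type $\omega^\omega$.
\end{theorem}

At successor indices the leading constant is given by linear programs. Suppose that the model is \emph{identifiable}, meaning that any two parameters have different outcome laws at some pair, and that $\alpha^*=\beta+1$. For a fixed $\theta$, let $\cU$ be the set of rivals that $\cZ_1$ does not detect. For $Q\subseteq\cU\setminus\{\theta\}$, put
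\begin{equation*}
X_Q=\Rec\Big(\cZ\setminus\bigcup_{\gamma\in\cU\setminus Q}B_\gamma\Big),
\end{equation*}
and call $Q$ \emph{sufficient} if $\Psi_\beta(X_Q)\ne\emptyset$. The set $Q=\cU\setminus\{\theta\}$ is sufficient, since it gives $X_Q=\cZ_1$. Let $\kappa(\theta)$ be the minimum of $\sum_zx(z)\Delta_\theta(z)$ over sufficient sets $Q$ and vectors $x\ge0$ such that
\begin{equation}
\label{eq:lp}
\begin{aligned}
\sum_ax(s,a)&=\sum_zx(z)q_\theta(s|z),&& s\in\cS,\\
\sum_zx(z)\KL_z(\theta,\gamma)&\ge1,&&\gamma\in Q.
\end{aligned}
\end{equation}

\begin{theorem}
\label{thm:constant}
If the model is identifiable and $\alpha^*=\beta+1$, then
\begin{equation*}
\lim_{T\to\infty}\frac{R^*(T)}{\ln L_\beta(T)}=\sum_\theta\pi_0(\theta)\kappa(\theta).
\end{equation*}
\end{theorem}

\noindent For $\beta=0$ this is a bound of the type found in \cite{ata,gl,bm}. For larger $\beta$, evidence against $Q$ is purchased in order to unlock a cascade of free exploration.

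The higher levels require ties, dynamics and censoring together. If $\cZ_1$ is a minimal end component, as with a unique optimal policy in an identifiable model, then $\Phi_0(\cZ_1)$ is empty or equal to $\cZ_1$, so $\alpha(\theta)\in\{1,\infty\}$. With one state, Proposition \ref{prop:index} allows only integers and $\infty$. With observed rewards, an end component in $\cZ_1$ that does not detect $\gamma$ is good for $\gamma$ exactly when $J_\gamma=J_\theta$. Then $\Phi_0(X)\in\{\emptyset,X\}$ for every recurrent $X\subseteq\cZ_1$, which leaves only the indices $1$, $\omega$ and $\infty$.

\section{Proofs of Theoretical Results}
\label{sec:proofs}

The letter $c$ denotes positive integers that may change from line to line. They may depend on the model, the prior, and the fixed quantities $d$, $\alpha$ and $\varepsilon$, but not on $n$, $T$ or the policy. For fixed $\theta$, we write $\Lambda_t^\gamma=\cL_t(\gamma)/\cL_t(\theta)$, which is a nonnegative supermartingale under $\PP_\theta$. We let $N_t(X)$ and $\Nb_t(X)$ count the plays before time $t$ inside and outside $X$, respectively.

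\subsection{Proof of Proposition \ref{prop:index}}

\begin{lemma}
\label{lem:ops}
Let $X$ be recurrent and $d\ge0$.
\begin{enumerate}
\item[(a)] $\Phi_d(X)$ is a well-defined recurrent subset of $X$ and is monotone in $X$. The set $\Phi_d^\infty(X)$ is the largest subset of $X$ fixed by $\Phi_d$.
\item[(b)] $\Phi_{d+1}(X)$ is fixed by $\Phi_d$. Hence a set fixed by $\Phi_d$ is fixed by all $\Phi_e$ with $e\le d$, and is stable.
\item[(c)] If $Y$ is fixed by $\Phi_d$, $C$ is an end component and $C\cup Y$ is stable, then $C\cup Y$ is fixed by $\Phi_d$. If moreover $Y=\Phi_{d+1}(X)$ and $C\subseteq X$, then $C\subseteq Y$.
\item[(d)] If $X$ contains no stable end component and $\Phi_d^\infty(X)\ne\emptyset$, then $X$ has at least $d+2$ states.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $\Phi_0$ is monotone because a larger set detects more rivals. The claim about $\Phi_d^\infty$ follows from the monotonicity of $\Phi_d$. Assume (a) for $d$. In (\ref{eq:update}), the set $Y$ is always fixed by $\Phi_d$, so it can only grow. The procedure therefore stops, and (b) holds. Let $Y'$ be the result of any run for a recurrent set $X'\supseteq X$. If $Y\subseteq Y'$ and $C'$ is the component of $X'$ containing $C$, then
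\begin{equation*}
\Phi_d^\infty(C\cup Y)\subseteq\Phi_d^\infty(C'\cup Y')=Y'.
\end{equation*}
Every run for $X$ thus stays inside $Y'$. This gives monotonicity and, taking $X'=X$, independence of the order of updates.

If $C\cup Y$ is fixed by $\Phi_d$, the second claim of (c) follows from the stopping rule, applied to the component of $X$ containing $C$. The first claim is trivial for $d=0$. Assume (c) for $d$, and let $Y$ be fixed by $\Phi_{d+1}$. Then $Y'=\Phi_{d+1}(C\cup Y)$ contains $Y$, so $C\cup Y'=C\cup Y$ is stable. The second claim gives $C\subseteq Y'$, that is, $Y'=C\cup Y$.

For (d), the set $V=\Phi_d^\infty(X)$ is stable, so it has at least two components. This settles $d=0$. If $d\ge1$, then $\Phi_d(V)\neq\emptyset$, so some component $C$ of $V$ has $\Phi_{d-1}^\infty(C)\ne\emptyset$. By induction $C$ has at least $d+1$ states, and $V$ has at least one more.
\end{proof}

Let $\alpha<\beta$, and cancel their common initial terms to get $\alpha'$ and $\beta'$. By Lemma \ref{lem:ops}(b), $\cZ_{\beta'}$ is fixed by every operator in $\Psi_{\alpha'}$. Hence $\cZ_{\beta'}=\Psi_{\alpha'}(\cZ_{\beta'})\subseteq\cZ_{\alpha'}$, and so $\cZ_\beta\subseteq\cZ_\alpha$.

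A stable end component is fixed by every $\Phi_d$, by Lemma \ref{lem:ops}(c) with $Y=\emptyset$, so it lies in every $\cZ_\alpha$. Suppose there is none, and let $k=|\cZ|$, so that $\Phi_d^\infty=\Phi_d^{(k)}$. By Lemma \ref{lem:ops}(d), $\cZ_\lambda=\emptyset$ when $\lambda$ consists of $k$ terms $\omega^{|\cS|-1}$. Now take the least $\lambda$ with $\cZ_\lambda=\emptyset$. Suppose that its last term is $\omega^d$ with $d\ge1$. Since $\cZ$ is its own only component, $\Phi_d(\cZ)=\Phi_{d-1}^{(k)}(\cZ)$. Replacing the last term by $k$ terms $\omega^{d-1}$ then gives a smaller ordinal with the same set, a contradiction. Thus $\lambda=\alpha+1$, as required.

Finally, start from the list $\{\cZ\}$ and repeatedly replace each member $C$ by the components of $\Phi_0(C)$. By monotonicity, a stable end component always remains inside some member. After at most $k$ rounds nothing changes, and all remaining members are stable. Each round takes polynomial time, since components do \cite{dealfaro}. \hfill$\qedsymbol$

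\subsection{Proof of Theorem \ref{thm:main}(a)}
\label{sec:lower}

Fix $\theta$, $T$, a policy $\mu$ and $\varepsilon\in(0,1)$, and put $R=1+\lfloor\max_\gamma R_\gamma^\mu(T)\rfloor$. Under $\PP_\theta$, we read the outcomes of each pair $z$ from its own i.i.d.\ tape. By the strong law of large numbers and Assumption \ref{a2}, there is an integer $W\ge1$, independent of $\mu$ and $T$, for which the following holds with probability at least $1-\varepsilon/2$. For all $z$ and $n$, among the first $n$ outcomes on the tape of $z$, each possible next state occurs at least $n/W-W$ times, and the log-likelihood ratio of $\theta$ against any rival is at most $Wn$.

A change of measure gives $\E_\theta\sum_{t<T}\Lambda_t^\gamma\Delta_\gamma(z_t)\le R_\gamma^\mu(T)$. By Markov's inequality, with probability at least $1-\varepsilon/2$,
\begin{equation}
\label{eq:markov}
\sum_{t<T}\Lambda_t^\gamma\Delta_\gamma(z_t)\le cR\quad\text{for all rivals }\gamma.
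\end{equation}
We fix a trajectory in both events, and the rest of the argument is deterministic. Since $\Lambda_t^\gamma\ge e^{-WN_t(I_\gamma)}$, we have
\begin{equation}
\label{eq:bad}
N_t(B_\gamma)\le cR\,e^{WN_t(I_\gamma)},\qquad t\le T.
\end{equation}

First, we claim that every $X\subseteq\cZ$ satisfies
\begin{equation}
\label{eq:nav}
\Nb_t(\Rec X)\le c\,(1+\Nb_t(X)).
\end{equation}
Let $k=|\cZ|$, $b=W(k+2)$ and $x_0=W+\Nb_t(X)$. One of the $k+1$ intervals $(b^jx_0,b^{j+1}x_0]$, $0\le j\le k$, contains none of the counts $N_t(z)$. Call it $(x,bx]$, and call a pair \emph{heavy} if its count exceeds $bx$. Heavy pairs lie in $X$, and the other pairs are played at most $kx$ times in total.

Let $(s,a)$ be heavy, let $s'$ be a possible next state, and let $U$ consist of $s'$ and the states reachable from it through heavy pairs. If $s\notin U$, the trajectory enters $U$ more than $bx/W-W\ge kx+1$ times, but leaves it at most $kx$ times. This is impossible. Every transition of a heavy pair therefore lies on a cycle of such transitions, so the heavy pairs form a recurrent set. Hence $\Nb_t(\Rec X)\le kx\le kb^kx_0$, proving (\ref{eq:nav}).

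If $X$ does not detect $\gamma$, then $N_t(I_\gamma)\le\Nb_t(X)$. Combining (\ref{eq:bad}) and (\ref{eq:nav}) gives
\begin{equation}
\label{eq:phi0}
\Nb_t(\Phi_0(X))\le cR\,e^{W\Nb_t(X)},\qquad \Nb_T(\cZ_1)\le cR.
\end{equation}

Next, we show by induction on $d$ that, for recurrent $X$, $t\le T$ and $n\ge R$,
\begin{equation}
\label{eq:key}
\Nb_t(X)\le n\ \Longrightarrow\ \Nb_t(\Phi_d(X))\le F_d(cn).
\end{equation}
The case $d=0$ follows from (\ref{eq:phi0}). Assume (\ref{eq:key}) for $d$, let $\Nb_t(X)\le n$, and put $Y=\Phi_{d+1}(X)$. Consecutive plays in $X$ lie in the same component. The first $t$ plays thus split into at most $n$ single plays outside $X$ and at most $n+1$ stretches, each inside one component.

Consider a stretch in a component $C$ that runs from time $u$ to time $u'$, and suppose $\Nb_u(Y)\le m$ with $m\ge R$. Then $\Nb_{u'}(C\cup Y)\le m$. The stopping rule of Definition \ref{def:phi} gives $\Phi_d^{(k)}(C\cup Y)=Y$. Applying the induction hypothesis $k$ times at time $u'$ and using (\ref{eq:F}), we obtain
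\begin{equation*}
\Nb_{u'}(Y)\le F_d^{(c)}(m).
\end{equation*}
A single play raises the bound $m$ only to $m+1\le F_d(m)$. Starting from $m=n$ and passing through all the pieces,
\begin{equation*}
\Nb_t(Y)\le F_d^{(cn)}(n)\le F_{d+1}((c+1)n),
\end{equation*}
which completes the induction.

Composing (\ref{eq:key}) and moving constants inward by (\ref{eq:F}), we get, for recurrent $X$ and $n\ge R$,
\begin{equation}
\label{eq:composed}
\Nb_T(X)\le n\ \Longrightarrow\ \Nb_T(\Psi_\alpha(X))\le H_\alpha(cn).
\end{equation}
There is nothing to prove if $\alpha(\theta)=\infty$. Otherwise take $\alpha=\alpha(\theta)$ and $X=\cZ_1$. Then $\Psi_\alpha(X)=\emptyset$, so (\ref{eq:phi0}) and (\ref{eq:composed}) give $T\le H_\alpha(cR)$. That is, $cR\ge L_\alpha(T)$. \hfill$\qedsymbol$

\subsection{Proof of Theorem \ref{thm:main}(b)}

We first build a deterministic plan for each fixed $\theta$. A \emph{word} is a sequence of pairs $y_1,y_2,\dots$ in which each entry is either \emph{open} or has a \emph{route}. The route $C_i$ of entry $i$ is an end component containing $y_{i-1}$ and $y_i$. The first entry is open, and each routed entry is labeled \emph{paid} or \emph{unpaid}. A word is \emph{inside} $X$ if its pairs and routes are.

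For a rival $\gamma$, let $n_\gamma(i)$ count the entries before $i$ that lie in $I_\gamma$. The \emph{weight} of a routed entry $i$ is $0$ if $C_i$ is good for $\gamma$, and $4^{-n_\gamma(i)}$ otherwise. The \emph{exposure} of $\gamma$ is the total weight of the unpaid entries. Placing $j$ entries from $I_\gamma$ in front of a word multiplies its weights by $4^{-j}$.

\begin{lemma}
\label{lem:word}
Let $X$ be recurrent, $Y=\Phi_d(X)$ and $n\ge1$. There is a word inside $X$ such that:
\begin{enumerate}
\item[(i)] it has at most $cF_d(n)$ entries, of which at most $c$ are open and at most $cn$ are paid;
\item[(ii)] each pair of $Y$ occurs at least $F_d(n)$ times;
\item[(iii)] each rival for which $Y$ is not good is detected by at least $\log_2F_d(n)$ entries;
\item[(iv)] each rival has exposure at most $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=0$, list each pair of $X$ in a run of $n$ copies, and then each pair of $Y$ in a run of $2^n$ copies. The first entry of each run is open. In the first part the other entries are paid and routed by a component of $X$. In the second part they are unpaid and routed by a component of $Y$. A rival for which $Y$ is not good is detected by $X$, and hence by at least $n$ entries of the first part. Its exposure is at most $|\cZ|2^n4^{-n}$. All other rivals have exposure zero.

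Assume the lemma for $d$, and write $F=F_{d+1}(n)$. Let $V$ be a set fixed by $\Phi_d$. Put $m_0=1$ and $m_{i+1}=F_d(m_i)$, so that $m_n=F$. Concatenate the words for $(V,m_i)$, $0\le i<n$, label every routed entry unpaid, and call the result $w(V)$. Since $m_{i+1}\ge2m_i$, it has at most $cF$ entries. At most $cn$ are open, and each pair of $V$ occurs at least $F$ times.

If $V$ is good for $\gamma$, the exposure of $\gamma$ in $w(V)$ is zero. Otherwise the stable set $V$ detects $\gamma$. By (ii), piece $i\ge1$ is then preceded by at least $m_i$ entries from $I_\gamma$. The exposure is therefore at most
\begin{equation*}
c+\sum_{i\ge1}(c+cm_i)4^{-m_i},
\end{equation*}
which is bounded independently of $n$.

Now let $\emptyset=Y_0\subsetneq\dots\subsetneq Y_p=Y=\Phi_{d+1}(X)$ be a run of (\ref{eq:update}), where $Y_j=\Phi_d^\infty(D_j\cup Y_{j-1})$ for a component $D_j$ of $X$. Cut $w(Y_j)$ into blocks just before each open entry. Consecutive entries of a block share a route inside $X$, so each block lies in one component of $X$. Delete the blocks outside $D_j$. These contain only pairs of $Y_{j-1}$. Give every remaining open entry except the first the route $D_j$, and label it paid. Concatenate the resulting \emph{stages} for $j=1,\dots,p$.

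Since $p\le|\cZ|$, (i) holds. No pair of $Y_j\setminus Y_{j-1}$ is deleted from stage $j$. By induction, each pair of $Y_j$ has therefore occurred at least $F$ times by the end of that stage. This gives (ii), and (iii) follows because $Y$ is stable. If $Y_{j-1}$ does not detect $\gamma$, the deletions do not affect the counts $n_\gamma$, and stage $j$ contributes at most the exposure of $w(Y_j)$. If it does, stage $j$ contributes at most $cF4^{-F}$. This proves (iv).
\end{proof}

\begin{lemma}
\label{lem:long}
Let $X$ be recurrent with $\Psi_\alpha(X)\ne\emptyset$, and let $n\ge1$. There is a finite word inside $X$ of length at least $H_\alpha(n)$, with at most $c$ open entries, at most $cn$ paid entries and all exposures at most $c$, in which each pair of $X$ occurs at least $n$ times.
\end{lemma}

\begin{proof}
Begin with $n$ copies of each pair of $X$, as in the previous proof. This suffices for $\alpha=0$. Otherwise let $X_0=X$ and $n_0=n$. Taking the exponents $d$ in (\ref{eq:cnf}) from right to left, put $X_{j+1}=\Phi_d(X_j)$ and $n_{j+1}=F_d(n_j)$, and append the word of Lemma \ref{lem:word} for $(X_j,n_j)$. By (ii), the last of these has length at least $H_\alpha(n)$.

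For $j\ge1$, relabel the at most $cn_j$ paid entries of word $j$ as unpaid. Their routes lie in $X_j$. By (iii) for word $j-1$, each of them has weight at most $n_j^{-2}$ for every rival. All exposures thus remain bounded.
\end{proof}

A word becomes a \emph{schedule} when its open entries are given the route $\cZ$. Choose $\rho\in(0,1)$ above the Hellinger affinity of every two distinct laws $\nu_\theta(z)$ and $\nu_\gamma(z)$, and an integer $M$ with $\rho^M\le1/4$. To \emph{execute} entry $i$, play uniformly among the pairs of $C_i$ at the current state until $y_i$ has been played $M$ times.

A \emph{trial} of $\theta$ with threshold $A\ge1$ starts with all likelihoods reset to $1$. It plays uniformly at random until all non-rivals of $\theta$ have likelihood zero, and then executes a schedule. It is \emph{abandoned} as soon as $\cL_t(\gamma)>A\cL_t(\theta)$ for some $\gamma$.

\begin{lemma}
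\label{lem:trial}
From any initial state, a trial of $\theta$ is abandoned with $\PP_\theta$-probability at most $K/A$. Under any $\gamma$, the expected sum of the gaps $\Delta_\gamma$ over its first $T$ steps is at most $c\sqrt A\,(1+G_\gamma(T))$. Here $G_\gamma(T)$ is the total weight of the first $T$ entries if $\gamma$ is a rival, and zero otherwise.
\end{lemma}

\begin{proof}
The first claim is the maximal inequality for the supermartingales $\Lambda^\gamma$. While the trial is running, $\Lambda_t^\gamma\le A$, and hence $\Lambda_t^\gamma\le(A\Lambda_t^\gamma)^{1/2}$. By a change of measure, the expected sum is at most
\begin{equation}
\label{eq:trial}
\sqrt A\;\E_\theta\sum_{t<T}(\Lambda_t^\gamma)^{1/2}\Delta_\gamma(z_t),
\end{equation}
where we may now suppose that the trial is never abandoned.

Let $\tau_i$ be the time at which entry $i$ starts. Under $\PP_\theta$, uniform play in an end component is a finite irreducible chain. Given the past, the duration of an entry thus exceeds $u$ with probability at most $ce^{-u/c}$. The Cauchy--Schwarz inequality and the supermartingale property give
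\begin{equation*}
\E_\theta\sum_{\tau_i\le t<\tau_{i+1}}(\Lambda_t^\gamma)^{1/2}\le\sum_{u\ge0}(ce^{-u/c})^{1/2}\,\E_\theta(\Lambda_{\tau_i}^\gamma)^{1/2}.
\end{equation*}
The duration of the initial random play also has a geometric tail, so it contributes at most $c$ in the same way. After it, $\Lambda^\gamma_t=0$ for non-rivals.

For a rival, $(\Lambda_t^\gamma)^{1/2}\rho^{-N_t(I_\gamma)}$ is a supermartingale, and $N_{\tau_i}(I_\gamma)\ge Mn_\gamma(i)$. Optional stopping gives $\E_\theta(\Lambda_{\tau_i}^\gamma)^{1/2}\le4^{-n_\gamma(i)}$. Entries whose route is good for $\gamma$ contribute nothing to (\ref{eq:trial}), and at most $T$ entries start in $T$ steps.
\end{proof}

We now choose a schedule $w_\theta$. If $\alpha(\theta)=\infty$, it cycles forever through the pairs of a stable end component $C$, with route $C$ after the first entry. For each rival, $C$ is either good or detects it, so $G_\gamma(T)\le c$.

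If $\alpha=\alpha(\theta)<\infty$, then $w_\theta$ concatenates the words of Lemma \ref{lem:long} for $X=\cZ$ and $n=1,2,4,\dots$. Word $n$ has total weight at most $cn$, and the first $T$ entries lie in words with $n<2L_\alpha(T)$. Hence $G_\gamma(T)\le cL_\alpha(T)$. If $I_\gamma\ne\emptyset$, word $n\ge2$ is preceded by at least $n/2$ entries from $I_\gamma$, so in fact $G_\gamma(T)\le c$. If $I_\gamma=\emptyset$, then $\gamma$ and $\theta$ define the same operators, so $\alpha(\gamma)=\alpha(\theta)$. In every case $G_\gamma(T)\le cL_{\alpha(\gamma)}(T)$.

\begin{algorithm}
\caption{Sample, Follow and Test}
\label{alg:main}
\begin{algorithmic}
\LOOP
\STATE Sample $\theta\sim\pi_0$ and set $\cL(\gamma)\gets1$ for all $\gamma$
\WHILE{$\max_\gamma\cL(\gamma)\le2K\cL(\theta)$}
\IF{some non-rival $\gamma$ of $\theta$ has $\cL(\gamma)>0$}
\STATE Play a uniformly random action
\ELSE
\STATE Play the next step in the execution of $w_\theta$
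\ENDIF
\STATE Observe the outcome and update $\cL$
\ENDWHILE
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} runs trials with $A=2K$, in the spirit of learning by hypothesis testing \cite{fy}. Let $\gamma$ be the true parameter. Each trial selects $\gamma$ and is never abandoned with probability at least $\pi_0(\gamma)/2$, so the expected number of trials is at most $2/\pi_0(\gamma)$. By Lemma \ref{lem:trial}, each has conditional expected cost at most $cL_{\alpha(\gamma)}(T)$ before time $T$. This proves (b). Together with (a) and the ordering of the rates, it gives $1+R^*(T)\asymp L_{\alpha^*}(T)$. \hfill$\qedsymbol$

\subsection{Proof of Theorem \ref{thm:all}}
\label{sec:realize}

For $\alpha=0$, take one state, uninformative signals, and two parameters with different optimal actions. For $\alpha\ge1$ we use the networks of Example \ref{ex:network}. All operators refer to $\theta_0$, with costs as gaps and repair loops omitted.

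For $d\ge1$, we build a gadget on the vertices $0,\dots,d$. For $0\le i<d$, it has a directed cycle $A_i$ through the vertices $0,\dots,i$. These cycles are edge-disjoint, and $A_0$ is a loop. For $1\le i\le d$, it has a loop $b_i$ at vertex $i$ and two faults. One harms $A_{i-1}$ and is revealed by $b_i$. The other harms $b_i$ and is revealed by $A_0$. Put
\begin{equation*}
E_j=A_0\cup\dots\cup A_{j-1}\cup\{b_1,\dots,b_j\}.
\end{equation*}
We claim that
\begin{equation}
\label{eq:gadget}
\Phi_{d-1}(E_d)=E_d,\qquad\Phi_d(E_d)=\emptyset.
\end{equation}

The set $E_1$ is stable. Suppose that $E_j$ is fixed by $\Phi_{j-1}$. Since $E_j\cup A_j$ is a component of $E_{j+1}$, the set $Y=\Phi_j(E_{j+1})$ contains $E_j$. Then $Y\cup\{b_{j+1}\}$ is stable, so $b_{j+1}\in Y$ by Lemma \ref{lem:ops}(c). In turn $Y\cup A_j$ is stable, so $A_j\subseteq Y$. This proves the first identity by induction.

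An end component in $E_d$ is either a single loop $b_i$, or meets some $A_i$ with $i$ maximal and hence omits $b_{i+1}$. In neither case is it stable. Each component $C$ of $E_d$ has at most $d$ vertices, so $\Phi_{d-1}^\infty(C)=\emptyset$ by Lemma \ref{lem:ops}(d). This proves the second identity.

We now construct networks with $\cZ_\alpha\ne\emptyset=\cZ_{\alpha+1}$ by appending the terms of (\ref{eq:cnf}) one at a time. A single toll loop starts the induction at $\alpha=0$. Suppose that a network with edge set $O$ works for $\alpha$, and let $d$ be at most every exponent of $\alpha$. Make the old tolls free, and introduce a fault $\gamma^*$ that harms exactly these edges. If $d\ge1$, add a copy $E$ of $E_d$ on new vertices, and let its loop $A_0$ reveal $\gamma^*$. Add a new toll for every ordered pair of vertices, including loops. If $d=0$, let the new tolls reveal $\gamma^*$. Since $O$ does not detect $\gamma^*$, the operators are unchanged on subsets of $O$, and so
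\begin{equation}
\label{eq:old}
\Psi_\alpha(O)\ne\emptyset,\qquad\Psi_\alpha(\Phi_0(O))=\emptyset.
\end{equation}

If $d=0$, the new network has $\cZ_1=O$, and (\ref{eq:old}) says that it works for $\alpha+1$. Let $d\ge1$. Then $\cZ_1=O\cup E$ is stable. It is fixed by $\Phi_{d-1}$, by (\ref{eq:gadget}) and Lemma \ref{lem:ops}(c). Thus $\Phi_d(\cZ)=\Phi_{d-1}^\infty(\cZ)\supseteq O$, and $\cZ_{\alpha+\omega^d}\ne\emptyset$.

For the other direction, we show that all $e\ge0$ and all recurrent $X\subseteq O\cup E$ satisfy
\begin{equation}
\label{eq:restrict}
\Phi_e(X)\cap E\subseteq\Phi_e(X\cap E).
\end{equation}
This holds for $e=0$, because $O$ and $E$ share no vertex and faults that harm $E$ are revealed only in $E$. If it holds for $e$, then by iteration it holds for $\Phi_e^\infty$. In a run of (\ref{eq:update}) for $\Phi_{e+1}(X)$, an update with $C\subseteq O$ adds nothing to $Y\cap E$. An update with $C\subseteq E$ keeps $Y\cap E$ inside $Y'=\Phi_{e+1}(X\cap E)$, since $\Phi_e^\infty(C\cup Y')=Y'$. This proves (\ref{eq:restrict}).

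By (\ref{eq:gadget}) and (\ref{eq:restrict}), $\Phi_d(\cZ_1)$ lies in $O$. Being stable, it lies in $\Phi_0(O)$. Hence (\ref{eq:old}) gives $\cZ_{\alpha+\omega^d+1}=\emptyset$. Every network after the initial one has a toll-free cycle, so Example \ref{ex:network} applies. \hfill$\qedsymbol$

\subsection{Proof of Theorem \ref{thm:constant}}

Write $n=L_\beta(T)$ and $\ell=\ln n$. Since $H_{\beta+1}(j)=H_\beta(2^j)$, we have $L_{\alpha^*}(T)\asymp\ell$.

\emph{Lower bound.} Take policies with Bayesian regret at most $R^*(T)+1$, and fix $\theta$. We work on the event of probability at least $1-\varepsilon$ from Section \ref{sec:lower}, where now $R=O(\ell)$. For each sufficient $Q$, a multiple of the stationary distribution of uniform play satisfies (\ref{eq:lp}). Linear programming duality then gives numbers $\lambda_\gamma\ge0$ with $\sum_{\gamma\in Q}\lambda_\gamma\ge\kappa(\theta)$ and a function $u$ on $\cS$ such that, for all $z=(s,a)$,
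\begin{equation}
\label{eq:dual}
\Delta_\theta(z)+(q_\theta u)(z)-u(s)\ge\sum_{\gamma\in Q}\lambda_\gamma\KL_z(\theta,\gamma).
\end{equation}
Here $(q_\theta u)(z)=\sum_{s'}q_\theta(s'|z)u(s')$. On $\cZ_1$ this reads $(q_\theta u)(z)\ge u(s)$. By the maximum principle, $u$ is constant on each component of $\cZ_1$.

Plays in $\cZ_1$ therefore contribute neither to $\sum_t[(q_\theta u)(z_t)-u(s_{t+1})]$ nor to $\ln\Lambda_t^\gamma$ for $\gamma\in\cU$. By (\ref{eq:phi0}), there are $O(\ell)$ other plays. Apply the strong law to the first $O(\ell)$ outcomes of each tape. Outside an event of probability $o(1)$, we get, for each of the finitely many functions $u$ and each $\gamma\in\cU$,
\begin{gather*}
\sum_{t<T}[(q_\theta u)(z_t)-u(s_t)]=o(\ell),\\
\max_{t\le T}(-\ln\Lambda_t^\gamma)\le\sum_zN_T(z)\KL_z(\theta,\gamma)+o(\ell).
\end{gather*}

Let $Q$ consist of those $\gamma\in\cU$ with $\sum_zN_T(z)\KL_z(\theta,\gamma)\ge(1-\varepsilon)\ell$. For $\gamma\in\cU\setminus Q$, inequality (\ref{eq:markov}) gives $N_T(B_\gamma)\le n^{1-\varepsilon+o(1)}$. By (\ref{eq:nav}), $\Nb_T(X_Q)=o(n)$. If $Q$ were not sufficient, (\ref{eq:composed}) would give $T\le H_\beta(n-1)<T$ for large $T$. Hence $Q$ is sufficient, and summing (\ref{eq:dual}) along the trajectory gives
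\begin{equation*}
\sum_{t<T}\Delta_\theta(z_t)\ge(1-\varepsilon)\kappa(\theta)\ell-o(\ell).
\end{equation*}
Gaps are nonnegative on all other trajectories. Taking expectations and letting $\varepsilon\to0$ yields $\liminf R_\theta^\mu(T)/\ell\ge\kappa(\theta)$.

\emph{Upper bound.} For each $\theta$, take $Q$ and $x$ attaining $\kappa(\theta)$, and add to $x$ a small multiple of the stationary distribution of uniform play. Then $x>0$, its cost is at most $\kappa(\theta)+\varepsilon$, and the inequalities in (\ref{eq:lp}) are strict. Consider the following policy.
\begin{enumerate}
\item Play uniformly for $\lceil\sqrt\ell\,\rceil$ steps, and let $\theta$ maximize the likelihood.
\item For $\lceil\ell\sum_zx(z)\rceil$ steps, play $a$ in state $s$ with probability proportional to $x(s,a)$.
\item For each component of $\cZ_1$, reach it by uniform play, and then play uniformly inside it for $\lceil\ell^2\rceil$ steps, acting arbitrarily if the state leaves it.
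\item If $\Lambda^\gamma\le1/n$ for all parameters $\gamma\notin\cU\setminus Q$, run a trial of $\theta$ with threshold $K/\varepsilon$. Its schedule comes from Lemma \ref{lem:long} for $X_Q$, $\beta$ and $n$, and has length at least $T$. If the condition fails or the trial is abandoned, run Algorithm \ref{alg:main}.
\end{enumerate}

Suppose that the selected $\theta$ is true. Steps 1--3 cost at most $(\kappa(\theta)+\varepsilon)\ell+o(\ell)$. The condition in Step 4 holds with probability tending to one. Indeed, Step 1 refutes the non-rivals, and by the ergodic theorem Step 2 deals with $Q$ and Step 3 with the rivals detected by $\cZ_1$. In each case the other steps multiply the supermartingale $\Lambda^\gamma$ by a factor that is bounded in probability. The trial costs $O(1)$ by Lemma \ref{lem:trial}, because $X_Q$ is good for $\theta$. Algorithm \ref{alg:main} is called with probability at most $\varepsilon+o(1)$ and costs $O(\ell)$, with a constant independent of $\varepsilon$.

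Now let $\gamma$ be true and consider the selection of some $\theta\ne\gamma$. In any $|\cS|$ steps, uniform play uses a pair that separates the two with probability bounded below. Thus $\E_\gamma(\cL_t(\theta)/\cL_t(\gamma))^{1/2}\le ce^{-t/c}$, and $\theta$ is selected with probability at most $ce^{-\sqrt\ell/c}$. On this event Steps 2 and 3 and Algorithm \ref{alg:main} cost $O(\ell^2)$, contributing $o(1)$. If $\gamma\in\cU\setminus Q$, then $X_Q$ is good for $\gamma$ and the trial costs $O(1)$. Otherwise it costs $O(n)$, but a change of measure shows that it starts with $\PP_\gamma$-probability at most $1/n$. Averaging over the prior and letting $\varepsilon\to0$ completes the proof. \hfill$\qedsymbol$

\section{Worked Examples}
\label{sec:examples}

Three small inspection networks show how the rate responds to the placement of information.

First, take two sites joined by toll roads, with one job at each site. Either job may be faulty, and its fault is revealed by the job at the other site. Then $\cZ_1=E_1$, so (\ref{eq:gadget}) gives $\alpha^*=\omega$ and $R^*(T)\asymp\log^*T$.

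Second, replace the roads by a shuttle that is free unless it is faulty, and add a toll loop that reveals the shuttle's fault. This has the same effect as the step with $d=0$ in Section \ref{sec:realize}, so $\alpha^*=\omega+1$. The only sufficient set for $\theta_0$ consists of the shuttle's fault. Each observation against it costs $1$ and has divergence $(\ln2)/3$. For the other parameters, $\kappa=0$. Theorem \ref{thm:constant} gives
\begin{equation*}
R^*(T)\sim3\,\pi_0(\theta_0)\log_2\log^*T.
\end{equation*}

Third, move the inspection of the shuttle to a third site, reached by toll roads. Make it free unless it has a fault of its own, which is revealed by the job at the first site. Now $\cZ_1=E_2$, so $\alpha^*=\omega^2$. This three-state model has
\begin{equation*}
R^*(T)\asymp\log^{**}T.
\end{equation*}
Its average regret is not $O(T^{-1})$ under any policy, although $\log^{**}T$ is effectively constant over any horizon that could be simulated.

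\section{Conclusion}

We determined the order of the optimal regret for finite communicating PMDPs with uninformative actions and censored rewards. It is bounded exactly when every parameter has a stable end component. Otherwise it is given by an ordinal below $\omega^\omega$, and all such ordinals occur. The results are asymptotic, and the constants in Theorem \ref{thm:main} can be large. We have not determined the leading constant at limit ordinals, nor the possible rates when some actions are irreversible.

\end{document}
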